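# Characteristic Kernels under Spectral Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

For a characteristic kernel, replacing a distribution by its kernel mean loses no information. Earlier work [1] shrinks the kernel mean with a spectral filter of the covariance operator. This operator also depends on the distribution, so the filtered mean is a nonlinear embedding, and we ask whether it is still injective. The answer depends on the tail of the kernel. For the inverse multiquadrics $(c^2+\|x-y\|^2)^{-\alpha}$ with $0<\alpha\le1$, Tikhonov filtering is injective at every shrinkage level and in every dimension, with explicit two-sided bounds on distances. For every radial kernel that is positive definite in all dimensions and decays faster than $\|x-y\|^{-2}$, all the filters studied in [1] lose injectivity in some finite dimension once the shrinkage is small. For the Gaussian kernel we determine the loss exactly. Over all dimensions, the total variation distance between distributions with the same Tikhonov-filtered mean has supremum $(1-4\lambda)_+$, where $\lambda$ is the shrinkage parameter.

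## 1 Introduction

Kernel methods for testing, density estimation and learning from distributions represent a probability measure $P$ by its mean $\mu_P$ in a reproducing kernel Hilbert space (RKHS). They rely on the kernel being *characteristic*, which means that $P\mapsto\mu_P$ is injective [2, 3].

Muandet, Sriperumbudur and Schölkopf [1] proposed to shrink the empirical kernel mean by a different amount along each kernel principal component. They also identified the population quantity that their estimator targets at a given shrinkage level,
$$C_P\,g_\lambda(C_P)\,\mu_P,$$
where $C_P$ is the covariance operator and $g_\lambda$ is a filter function. The theory in [1, 4] controls how far the estimator is from $\mu_P$. It does not say whether this target still identifies $P$.

One might expect it to, at least for the Tikhonov filter, which damps principal components without deleting any. However, undoing the damping requires $C_P$, and $C_P$ is unknown if only the filtered mean is given. We show that the expectation is correct for a class of heavy-tailed kernels and wrong for the Gaussian, Laplace and Matérn kernels. For the latter kernels, strong Tikhonov shrinkage preserves all the information and weak shrinkage does not.

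To our knowledge this question has not been studied. The criteria in [3, 5, 6] concern the linear embedding. Spectrally regularized two-sample tests [7] apply one common operator to both kernel means, so the difficulty does not arise there. The closest result we know concerns a constant filter, i.e., one step of L2 Boosting. Injectivity then amounts to uniqueness in symmetric Sinkhorn scaling [8, 9], and the last step of our proof of Theorem 2 uses the monotonicity familiar from that problem.

Two other connections deserve mention. Gorham and Mackey [10] met the same critical tail exponent for kernel Stein discrepancies, where the cause is mass escaping to infinity. The kernels in Theorem 1 are complete Nevanlinna–Pick kernels [11], and our key lemma is modelled on a positivity property of such kernels that follows from the work of McCullough and Trent [12]. We prove the regularized version that we need directly.

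Section 2 formulates the problem. Section 3 gives conditions under which filtering is injective, and Section 4 shows that their tail exponent and their constant are sharp. All proofs are in the appendix.

## 2 Filtered kernel mean

**Preliminaries:** Let $k$ be a continuous positive definite kernel on a separable topological space $\mathcal X$, with RKHS $\mathscr H$ and $\kappa^2:=\sup_xk(x,x)<\infty$. Write $k_x:=k(x,\cdot)$. For a finite signed Borel measure $\sigma$ and a finite positive Borel measure $P$, set
$$\mu_\sigma:=\int k_x\,d\sigma(x),\qquad C_P:=\int k_x\otimes k_x\,dP(x).$$
Thus $C_Pf=\mu_{fP}$ for $f\in\mathscr H$. The maximum mean discrepancy (MMD) between $P$ and $Q$ is $\|\mu_P-\mu_Q\|$. The kernel is *integrally strictly positive definite* (ISPD) if $\mu_\sigma=0$ implies $\sigma=0$.

We call $k(x,y)=\psi(\|x-y\|^2)$ a *radial kernel* if $\psi$ is continuous and nonconstant and $k$ is positive definite on every $\mathbb R^d$. By Schoenberg's theorem [13],
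$$\psi(u)=\int_{[0,\infty)}e^{-ut}\,d\rho(t)\tag{1}$$
for a finite positive measure $\rho$. Radial kernels are ISPD [5].

A *filter* is a bounded Borel function $g$ on $[0,\kappa^2]$, and $\varphi(\gamma):=\gamma g(\gamma)$ is its shrinkage factor. For $P$ of mass at most one, define the *weight function* and the *filtered mean* by
$$w_P:=g(C_P)\mu_P,\qquad m_g(P):=C_Pw_P=\int w_P(x)\,k_x\,dP(x).\tag{2}$$
At the empirical measure $P_n$, this is the Spectral-KMSE of [1, Proposition 4], with coefficients $w_{P_n}(x_i)/n$. The Tikhonov filter is $g(\gamma)=1/(\gamma+\lambda)$, and for it
$$\lambda w_P=\mu_{(1-w_P)P},\qquad m_g(P)=\mu_P-\lambda w_P.\tag{3}$$

**Ambiguity of a filter:** We measure lost information in total variation, $\mathrm{TV}(P,Q):=\sup_E|P(E)-Q(E)|$.

**Definition 1.** The *ambiguity* of $(k,g)$ is
$$\mathcal A(k,g):=\sup\{\mathrm{TV}(P,Q):\ m_g(P)=m_g(Q)\},$$
where $P,Q$ range over probability measures. The pair $(k,g)$ is *characteristic* if $\mathcal A(k,g)=0$. On $\mathbb R^d$ we write $\mathcal A_d$.

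By (2), for an ISPD kernel the filtered mean carries the same information as the signed measure $w_PP$. Any mass located where $w_P=0$ disappears from that measure. The sign of $w_P$ therefore plays a central role.

## 3 Filtering without loss of information

A symmetric function $\ell$ is *conditionally negative definite* if $\sum_{i,j}c_ic_j\ell(x_i,x_j)\le0$ whenever $\sum_ic_i=0$. The first result imposes this condition on the reciprocal of the kernel.

**Theorem 1.** *Suppose that $k>0$ and that $1/k$ is conditionally negative definite. Let*
$$g(\gamma)=\int\frac{d\pi(\lambda)}{\gamma+\lambda},$$
*where $\pi$ is a probability measure on $(0,\infty)$ and $g(0)<\infty$. Then the following hold for all probability measures $P,Q$.*

*(i) $0<w_P(x)<2$ for every $x\in\mathcal X$.*

*(ii) With $\Delta:=\|\mu_P-\mu_Q\|$,*
$$\tfrac12\,\varphi(\Delta^2/2)\,\Delta\ \le\ \|m_g(P)-m_g(Q)\|\ \le\ 2\Delta.$$

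*In particular, $(k,g)$ is characteristic if and only if $k$ is.*

*Remark.* (i) For the Tikhonov filter the bounds read
$$\frac{\Delta^3}{2\Delta^2+4\lambda}\le\|m_g(P)-m_g(Q)\|\le2\Delta.$$
The filtered distance is thus comparable to the MMD above the scale $\sqrt\lambda$, and it defines the same topology for every $\lambda>0$.

(ii) If $\ell\ge0$ is conditionally negative definite, so is $\ell^\alpha$ for $0<\alpha\le1$ [14, Corollary 3.2.10]. The theorem therefore covers $(c^2+\|x-y\|^2)^{-\alpha}$ for $c>0$ and $0<\alpha\le1$, in every dimension. The MMD of these kernels metrizes weak convergence [6], so the filtered distance does too.

(iii) For these kernels the lower bound is tight up to a factor of two. Let $P$ and $Q$ be uniform on disjoint sets of $N$ points, and send all pairwise distances to infinity. In the limit, $\Delta^2=2\kappa^2/N$ and the filtered distance equals $\varphi(\Delta^2/2)\Delta$.

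(iv) The theorem also applies to empirical measures. Although the Spectral-KMSE is defined as a signed combination, its coefficients here always lie in $(0,2/n)$. Moreover,
$$\|m_g(P_n)-m_g(P)\|\le2\|\mu_{P_n}-\mu_P\|$$
for every sample and all these filters simultaneously, so $\pi$ may depend on the data.

For other kernels the weights can be negative. The next result limits the information that can then be lost.

**Theorem 2.** *Let $k\ge0$ be ISPD, and let $g$ be the Tikhonov filter with parameter $\lambda>0$. If $P\ne Q$ are probability measures with $m_g(P)=m_g(Q)$, then their common part $P\wedge Q$ has mass greater than $4\lambda/\kappa^2$. Consequently,*
$$\mathcal A(k,g)\le\left(1-4\lambda/\kappa^2\right)_+,$$
*and $(k,g)$ is characteristic whenever $\lambda\ge\kappa^2/4$.*

## 4 Loss of information for light-tailed kernels

The negative results need little from the filter.

**Definition 2.** A family $(g_\lambda)$ is *regular* if each $g_\lambda$ is continuous, $g_\lambda(0)>0$, and $\gamma g_\lambda(\gamma)\to1$ as $\lambda\to0$ for every $\gamma\in(0,\kappa^2]$.

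Tikhonov regularization, iterated Tikhonov, L2 Boosting and accelerated L2 Boosting are all regular. For the last two, $\lambda\to0$ means that the number of iterations grows.

**Theorem 3.** *Let $k$ be a radial kernel with $u\psi(u)\to0$ as $u\to\infty$. There is a dimension $d_0$ such that, for every regular family and all sufficiently small $\lambda$, the pair $(k,g_\lambda)$ is not characteristic on any $\mathbb R^d$ with $d\ge d_0$. For the Gaussian kernel one can take $d_0=3$, and the two distributions can have four atoms each.*

*Remark.* (i) The hypothesis says that $k(x,y)=o(\|x-y\|^{-2})$. It holds for the Gaussian, Laplace and Matérn kernels. It cannot be weakened to $O(\|x-y\|^{-2})$, because Theorem 1 covers $(1+\|x-y\|^2)^{-1}$.

(ii) Theorems 1 and 3 classify the inverse multiquadrics. Tikhonov filtering with $(c^2+\|x-y\|^2)^{-\alpha}$ is characteristic for all $\lambda$ and all $d$ **if and only if $\alpha\le1$**.

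(iii) The remaining filter in [1] is truncated SVD, $g_\lambda(\gamma)=\gamma^{-1}\mathbf 1\{\gamma\ge\lambda\}$. It fails for every $\lambda$ and every radial kernel vanishing at infinity. Indeed, a uniform distribution on $N>\kappa^2/\lambda$ sufficiently distant points has $\|C_P\|<\lambda$ and is mapped to zero. Some restriction on the filter in Theorem 1 is therefore necessary.

The proof of Theorem 3 hides a single atom. With the Gaussian kernel, almost the entire distribution can be hidden.

**Theorem 4.** *Let $k$ be the Gaussian kernel with any fixed bandwidth and $\kappa=1$.*

*(i) For the Tikhonov filter and every $\lambda>0$,*
$$\sup_d\mathcal A_d(k,g_\lambda)=(1-4\lambda)_+.$$

*(ii) For every regular family, $\sup_d\mathcal A_d(k,g_\lambda)\to1$ as $\lambda\to0$.*

*Remark.* (i) The bound of Theorem 2 is thus sharp at every $\lambda$. The Gaussian kernel remains characteristic in all dimensions under Tikhonov filtering exactly when $\lambda\ge1/4$.

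(ii) There is no conflict with the consistency results of [1, 4], because the indistinguishable pairs change with $\lambda$. For the Tikhonov filter, (3) gives $\lambda\|w_P\|^2=\int w_P(1-w_P)\,dP\le1/4$. Such pairs therefore have MMD at most $\sqrt\lambda$, although they can be nearly mutually singular.

## 5 Conclusion

Spectral filtering can destroy the injectivity of the kernel mean. Among inverse multiquadrics, Tikhonov filtering preserves it at all shrinkage levels and in all dimensions exactly up to inverse-square decay. Every radial kernel with a lighter tail fails, and the Gaussian kernel attains the largest Tikhonov ambiguity possible for a nonnegative ISPD kernel. We have not determined whether L2 Boosting and iterated Tikhonov are characteristic for the kernels of Theorem 1, nor the smallest dimension in Theorem 3.

## References

[1] K. Muandet, B. Sriperumbudur, and B. Schölkopf. Kernel mean estimation via spectral filtering. *NIPS*, 2014. arXiv:1411.0900.

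[2] K. Fukumizu, A. Gretton, X. Sun, and B. Schölkopf. Kernel measures of conditional dependence. *NIPS*, 2007.

[3] B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *JMLR* 11, 2010.

[4] K. Muandet, B. Sriperumbudur, K. Fukumizu, A. Gretton, and B. Schölkopf. Kernel mean shrinkage estimators. *JMLR* 17, 2016.

[5] B. Sriperumbudur, K. Fukumizu, and G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. *JMLR* 12, 2011.

[6] C.-J. Simon-Gabriel, A. Barp, B. Schölkopf, and L. Mackey. Metrizing weak convergence with maximum mean discrepancies. *JMLR* 24, 2023.

[7] O. Hagrass, B. Sriperumbudur, and B. Li. Spectral regularized kernel two-sample tests. *Ann. Statist.* 52, 2024.

[8] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74, 1967.

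[9] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

[10] J. Gorham and L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.

[11] J. Agler and J. McCarthy. Complete Nevanlinna–Pick kernels. *J. Funct. Anal.* 175, 2000.

[12] S. McCullough and T. Trent. Invariant subspaces and Nevanlinna–Pick kernels. *J. Funct. Anal.* 178, 2000.

[13] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1938.

[14] C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

# Appendices

## A Proof of Theorem 1

We first treat the Tikhonov filter. Put
$$U_P:=\lambda(C_P+\lambda I)^{-1},\qquad F_P:=I-U_P,\qquad r:=1-w_P.$$
Both operators lie between $0$ and $I$.

**Lemma 5.** *Under the hypothesis of Theorem 1, every finite signed measure $\sigma$ satisfies*
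$$\|\mu_{r\sigma}\|^2\le\langle\mu_\sigma,U_P\mu_\sigma\rangle.$$

*Proof.* Suppose first that $P$ and $\sigma$ are supported on a finite set $Y$. Let $\ell=1/k$ and fix $o\in Y$. Conditional negative definiteness makes
$$\ell(x,o)+\ell(y,o)-\ell(x,y)-\ell(o,o)$$
positive semidefinite on $Y$. Hence there are scalars $a_x$ and Euclidean vectors $b_x$ with
$$\ell(x,y)=a_x+a_y-\langle b_x,b_y\rangle,\qquad x,y\in Y.$$

For $y,z\in Y$, define
$$N:=P/\lambda,\qquad e_y:=U_Pk_y,\qquad s(y,z):=\langle k_y,U_Pk_z\rangle,\qquad\nu_y:=\delta_y-e_yN.$$
Since $e_y+C_Ne_y=k_y$, we have $\mu_{\nu_y}=e_y$. The total mass of $\nu_y$ is $1-\langle k_y,U_P\mu_N\rangle=r(y)$. Integrating the identity $1=k\ell$ against $\nu_y\otimes\nu_z$ gives
$$r(y)r(z)=(a_y+a_z)s(y,z)-2\int a_xe_y(x)e_z(x)\,dN(x)-\langle T_y,T_z\rangle,\tag{4}$$
where $T_y:=\int k_x\otimes b_x\,d\nu_y(x)$.

Write $T_y=e_y\otimes b_y+G_y$, with
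$$G_y=-\int e_y(x)\,k_x\otimes(b_x-b_y)\,dN(x).$$
The reproducing property yields
$$\langle e_y,e_z\rangle=s(y,z)-\int e_ye_z\,dN,$$
$$\langle e_y\otimes b_y,G_z\rangle=-\int e_y(x)e_z(x)\langle b_y,b_x-b_z\rangle\,dN(x).$$
Therefore
$$
\begin{aligned}
\langle T_y,T_z\rangle={}&s(y,z)\langle b_y,b_z\rangle+\langle G_y,G_z\rangle\\
&-\int e_y(x)e_z(x)\big[\|b_x\|^2-\langle b_x-b_y,b_x-b_z\rangle\big]\,dN(x).
\end{aligned}
$$
Substituting into (4) and using $2a_x-\|b_x\|^2=\ell(x,x)$, we obtain
$$
\begin{aligned}
\ell(y,z)s(y,z)-r(y)r(z)={}&\langle G_y,G_z\rangle\\
&+\int e_y(x)e_z(x)\big[\ell(x,x)+\langle b_x-b_y,b_x-b_z\rangle\big]\,dN(x).
\end{aligned}
$$
Since $\ell(x,x)>0$, the right side is positive semidefinite in $(y,z)$. Multiply it by $k(y,z)$. By the Schur product theorem, $s(y,z)-r(y)r(z)k(y,z)$ is positive semidefinite, which is the claim.

For general $P$, apply this to empirical measures. Their means and covariance operators converge in norm almost surely, by the law of large numbers in separable Hilbert spaces. Then approximate the positive and negative parts of a general $\sigma$ in the same way. ∎

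**(i)** Taking $\sigma=\delta_y$ gives
$$r(y)^2k(y,y)\le\langle k_y,U_Pk_y\rangle<k(y,y).$$
The last inequality is strict because $\langle k_y,C_Pk_y\rangle=\int k(x,y)^2\,dP(x)>0$. Hence $|r(y)|<1$.

**(ii)** Put $D:=\mu_P-\mu_Q$ and $E:=\mu_{r(P-Q)}$. Then
$$(C_Q+\lambda I)(w_P-w_Q)=D-(C_P-C_Q)w_P=E.$$
By (3),
$$m_g(P)-m_g(Q)=D-U_QE.$$
Lemma 5 gives $\|E\|^2\le\langle D,U_PD\rangle\le\Delta^2$, which proves the upper bound.

Let $\Gamma:=\langle D,m_g(P)-m_g(Q)\rangle$. Since $U_Q^2\preceq U_Q$,
$$\Gamma\ge\Delta^2-\tfrac12\|U_QD\|^2-\tfrac12\|E\|^2\ge\tfrac12\langle D,(F_P+F_Q)D\rangle\ge0.\tag{5}$$
Next, Jensen's inequality and $U_PC_PU_P\preceq\lambda F_P$ give
$$\langle D,\lambda w_P\rangle^2=\Big(\int U_PD\,dP\Big)^2\le\langle D,U_PC_PU_PD\rangle\le\lambda\langle D,F_PD\rangle.$$
The same holds for $Q$. Combining these bounds with (3) and (5),
$$\Delta^2-\Gamma=\lambda\langle D,w_P-w_Q\rangle\le2\sqrt{\lambda\Gamma}.$$
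It follows that
$$\Gamma\ge\big(\sqrt{\lambda+\Delta^2}-\sqrt\lambda\big)^2\ge\frac{\Delta^4}{2\Delta^2+4\lambda}=\tfrac12\varphi(\Delta^2/2)\Delta^2.\tag{6}$$

Finally, $w_P$, $m_g$, $\Gamma$ and $\varphi$ are linear in $g$. Part (i), the upper bound and the inequality $\Gamma\ge\frac12\varphi(\Delta^2/2)\Delta^2$ therefore survive integration against $\pi$. The lower bound follows from $\Gamma\le\Delta\|m_g(P)-m_g(Q)\|$. ∎

## B Proof of Theorem 2

Suppose that $m_g(P)=m_g(Q)$, and write $w=w_P$ and $w'=w_Q$. Since $k$ is ISPD, $wP=w'Q$. Replace $k$ by $k/\kappa^2$ and multiply both measures by $\kappa^2/\lambda$. We then have $\kappa=1$ and, by (3),
$$w=\mu_{(1-w)P},\qquad w'=\mu_{(1-w')Q}.\tag{7}$$
Let $M:=P\wedge Q$, $A:=P-M$ and $B:=Q-M$. We must show that $M(\mathcal X)\le4$ implies $P=Q$.

Let $p,q$ be the densities of $P,Q$ with respect to $P+Q$. Define $v=w'$ on $\{p>q\}$ and $v=w$ elsewhere. The identity $wp=w'q$ shows that $wP=w'Q=vM$, and that $w$ and $w'$ lie between $0$ and $v$ almost everywhere. Thus
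$$w=\mu_A+\mu_{(1-v)M},\qquad w'=\mu_B+\mu_{(1-v)M},$$
and $D:=w-w'=\mu_P-\mu_Q$.

Let $A_-,B_-$ be the restrictions of $A,B$ to $\{v<0\}$, and $A_+,B_+$ their restrictions to $\{v\ge0\}$. Set
$$T:=\max\{1,\|w\|,\|w'\|\},\qquad Z:=\mu_{(v-1)_+M},\qquad D_-:=\mu_{A_-}-\mu_{B_-}.$$
Since $v\le T$ and $M(\mathcal X)\le4$, we have $\|Z\|\le4(T-1)$.

**Negative weights.** Because $k\ge0$, we have $w\ge\mu_{A_-}-Z$ pointwise. Also $w\le0$ almost everywhere for $A_-$. Integration against $A_-$ gives $\|\mu_{A_-}\|^2\le\langle\mu_{A_-},Z\rangle$, that is,
$$\|\mu_{A_-}-Z/2\|\le\|Z\|/2.$$
The same argument applies to $B_-$ and $w'$. Hence
$$\|D_-\|\le\|Z\|\le4(T-1).\tag{8}$$

**Positive weights.** Consider
$$\mathcal E:=\int(v-w)\,dA_++\int(v-w')\,dB_+.$$
Both integrands are nonnegative. They equal $-D$ and $D$, respectively, so
$$0\le\mathcal E=\langle D,D_-\rangle-\|D\|^2\le\tfrac14\|D_-\|^2\le4(T-1)^2.\tag{9}$$

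**Bounding $T$.** By (7), and since $w(1-w)\le1/4$,
$$\|w\|^2=\int w(1-w)\,d(M+A)\le1+\int w(1-w)_+\,dA_+.$$
On $\{p>q,\ v\ge0\}$ we have $w(p-q)=(v-w)q$, and therefore
$$w(p-q)=\sqrt{wq}\,\sqrt{(v-w)(p-q)}.$$
Use Cauchy–Schwarz, (9), and the bound $t(1-t)_+^2\le4/27$ for $t\ge0$:
$$\int w(1-w)_+\,dA_+\le\Big(\frac4{27}M(\mathcal X)\Big)^{1/2}\mathcal E^{1/2}\le\frac8{\sqrt{27}}(T-1).$$
The same estimate holds for $w'$. Consequently,
$$1+2(T-1)\le T^2\le1+\frac8{\sqrt{27}}(T-1).$$
As $8/\sqrt{27}<2$, this forces $T=1$. Now (8) gives $D_-=0$, and (9) gives $D=0$. Thus $P=Q$.

The bound on the ambiguity follows from $\mathrm{TV}(P,Q)=1-(P\wedge Q)(\mathcal X)$ for the original probability measures. ∎

## C Proof of Theorem 3

We use two elementary facts here and in Appendix D. First, for continuous $g$, the map $C\mapsto g(C)$ is uniformly continuous in operator norm on $0\preceq C\preceq\kappa^2I$, with a modulus that depends only on $g$. This follows by polynomial approximation. Second, for finitely supported $P$, the values of $w_P$ on the support depend only on the masses and the Gram matrix.

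For a finite set $S$, let $h_S$ be the unique element of $\operatorname{span}\{k_x:x\in S\}$ that equals one on $S$. If a measure $M$ of mass at most one has support $S$, then $C_Mh_S=\mu_M$ and $C_M$ is invertible on this span. For a regular family, therefore,
$$w_M=g_\lambda(C_M)C_Mh_S\longrightarrow h_S\qquad(\lambda\to0).\tag{10}$$

**Lemma 6.** *Let $k$ be radial and $S\subset\mathbb R^d$ finite. If $h_S$ is negative at some point of $\mathbb R^d$, then every regular family fails to be characteristic on $\mathbb R^{d+1}$ for all small $\lambda$.*

*Proof.* By continuity, choose $y\in\mathbb R^{d+1}\setminus\mathbb R^d$ with $h_S(y)<0$. Let $P_0$ be uniform on $S$, and put $P_q=(1-q)P_0+q\delta_y$. The function $q\mapsto w_{P_q}(y)$ is continuous. For small $\lambda$, it is negative at $q=0$ by (10), and it equals $\kappa^2g_\lambda(\kappa^2)>0$ at $q=1$. It therefore vanishes at some $q\in(0,1)$.

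Reflect $P_q$ in the hyperplane $\mathbb R^d$ to obtain $Q\ne P_q$. The masses and the Gram matrix are unchanged. The weights on $S$ are thus unchanged, and the reflected atom still has weight zero. By (2), $m_{g_\lambda}(Q)=m_{g_\lambda}(P_q)$. ∎

The same pair works in every higher dimension. It remains to find $S$.

**The Gaussian kernel.** Rescale so that $k(x,y)=e^{-\|x-y\|^2}$, and take
$$S=\{(0,0),\ (0.1,\sqrt{0.1}),\ (0.1,-\sqrt{0.1})\}.\tag{11}$$
Solving the interpolation equations shows that the coefficient of $k_0$ in $h_S$ is
$$\frac{1+e^{-0.4}-2e^{-0.11}}{1+e^{-0.4}-2e^{-0.22}}<0.$$
At $(-t,0)$ this term dominates the other two as $t\to\infty$, so $h_S$ is eventually negative. Lemma 6 gives two four-point distributions on $\mathbb R^3$.

**Other radial kernels.** Assume that $\rho$ in (1) is not concentrated at one point, and define
$$\Lambda(u):=-\frac{\psi'(2u)}{\psi(u)^2},\qquad u>0.$$

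**Lemma 7.** *If $u\psi(u)\to0$, then $\Lambda'(u)>0$ for some $u>0$.*

*Proof.* We begin with an observation. If $f$ is nonincreasing, tends to zero, and satisfies $f(2u)\le cf(u)^2$ for $u\ge1$, then $f$ decays exponentially. Indeed, choose $u_0\ge1$ with $cf(u_0)\le e^{-1}$, and iterate to get $cf(2^ju_0)\le e^{-2^j}$.

Suppose that $\Lambda$ is nonincreasing, and set $f(u):=\sup_{t\ge u}t\psi(t)$. For $t\ge u\ge1$,
$$\psi(2t)=2\int_t^\infty\Lambda(x)\psi(x)^2\,dx\le\frac{2\Lambda(1)f(u)^2}{t}.$$
Thus $f(2u)\le4\Lambda(1)f(u)^2$, so $\psi$ decays exponentially. Hence $t_0:=\min\operatorname{supp}\rho>0$.

Write $e^{t_0u}\psi(u)=p+\theta(u)$, where $p=\rho(\{t_0\})$. The function $\theta$ is positive, convex and decreasing to zero, and
$$\Lambda(u)=\frac{t_0p+t_0\theta(2u)-\theta'(2u)}{(p+\theta(u))^2}.$$

If $p=0$, then $t_0\theta(2u)\le\Lambda(1)\theta(u)^2$ for $u\ge1$. So $\theta$ decays exponentially, which contradicts $t_0\in\operatorname{supp}\rho$.

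If $p>0$, convexity gives $0\le-\theta'(2u)\le\theta(u)/u$. Hence $\Lambda(u)\to t_0/p$, whereas for $u>1/t_0$,
$$\Lambda(u)\le\frac{t_0p+(t_0+1/u)\theta(u)}{p^2+2p\theta(u)}<\frac{t_0}{p}.$$
A nonincreasing function cannot lie below its limit, so this is again a contradiction. ∎

Fix $u$ as in Lemma 7, and let $u_1=u-\varepsilon$ and $u_2=u+\varepsilon$ with $0<\varepsilon<u$. In $\mathbb R^{2N}$, with standard basis $(\mathbf e_i)$, take
$$S_1=\{\sqrt{u_1}\,\mathbf e_i:i\le N\},\qquad S_2=\{\sqrt{u_2}\,\mathbf e_{N+i}:i\le N\},\qquad S=S_1\cup S_2.$$
Let $f_a$ be the average of $k_x$ over $S_a$. The Gram matrix of $f_1,f_2$ is positive definite, with entries
$$G_{ab}=\psi(u_a+u_b)+\mathbf 1\{a=b\}\,\frac{\psi(0)-\psi(2u_a)}N.$$
Since $f_b=G_{ab}$ on $S_a$, we have $h_S=c_1f_1+c_2f_2$ with $Gc=(1,1)^\top$. Therefore
$$(\det G)\,h_S(0)=\psi(u_1)(G_{22}-G_{12})+\psi(u_2)(G_{11}-G_{12}).$$
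Let $N\to\infty$ and expand in $\varepsilon$. The limit of the right side is
$$4\varepsilon^2\big[\psi(u)\psi''(2u)-\psi'(u)\psi'(2u)\big]+O(\varepsilon^3)=-2\varepsilon^2\psi(u)^3\Lambda'(u)+O(\varepsilon^3).$$
Choosing first $\varepsilon$ small and then $N$ large gives $h_S(0)<0$. Lemma 6 applies with $d_0=2N+1$. ∎

## D Proof of Theorem 4

Again take $k(x,y)=e^{-\|x-y\|^2}$.

**Lemma 8.** *Let $g$ be continuous with $g(0)>0$. Let $M$ be a finitely supported positive measure on $\mathbb R^d$ of mass $\omega\in(0,1)$, with $w_M(y)<0$ for some $y\in\mathbb R^d$. Then $\mathcal A_{d+J}(k,g)\ge1-\omega$ for all large $J$.*

*Proof.* For $u>0$ and $1\le j\le J$, put $y_j=(y,\sqrt u\,\mathbf e_j)\in\mathbb R^{d+J}$. Define
$$P_u=M+\frac{1-\omega}J\sum_j\delta_{y_j},\qquad f_u=\frac1J\sum_jk_{y_j}.$$
For $x\in\mathbb R^d$,
$$\langle k_x,f_u\rangle=e^{-u}k(x,y),\qquad\|f_u\|^2=e^{-2u}+\frac{1-e^{-2u}}J.\tag{12}$$

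Let $V$ be the span of $f_u$ and the $k_x$ with $x\in\operatorname{supp}M$. Every $f\in V$ takes the constant value $\langle f,f_u\rangle$ on the points $y_j$. Hence $C_{P_u}$ preserves $V$ and acts there as $C_M+(1-\omega)f_u\otimes f_u$. As $\mu_{P_u}\in V$,
$$w_{P_u}=g\big(C_M+(1-\omega)f_u\otimes f_u\big)\big(\mu_M+(1-\omega)f_u\big).\tag{13}$$
All the $y_j$ therefore have the same weight $W(u):=\langle w_{P_u},f_u\rangle$, and $W$ is continuous.

At $u=\frac12\log J$, we have $\|f_u\|^2\le2/J$. Thus $\|w_{P_u}-w_M\|\to0$ as $J\to\infty$. By (12),
$$\sqrt J\,W(\tfrac12\log J)\longrightarrow w_M(y)<0.$$

For fixed $J$ and $u\to\infty$, the projection of $f_u$ onto the range of $C_M$ tends to zero, and $\|f_u\|^2\to1/J$. Equation (13) then gives
$$W(u)\longrightarrow\varphi\big((1-\omega)/J\big),$$
which is positive for large $J$.

For large $J$ there is consequently a $u>0$ with $W(u)=0$. Obtain $Q$ from $P_u$ by reversing the signs of the last $J$ coordinates. As in Lemma 6, $m_g(Q)=m_g(P_u)$. The reflected atoms are distinct from the original ones, so $\mathrm{TV}(P_u,Q)=1-\omega$. ∎

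**(i)** Theorem 2 gives the upper bound. For the lower bound, let $\lambda<1/4$ and fix $\omega\in(4\lambda,1)$. Put
$$a=\sqrt{\lambda/\omega}<\tfrac12,\qquad R=\log(1/a).$$
Let $M_0$ spread mass $\omega$ uniformly over the points $x_i=\sqrt R\,\mathbf e_i$ of $\mathbb R^N$. Then $k(0,x_i)=a$, and $k(x_i,x_j)=a^2$ for $i\ne j$. The mean $\mu_{M_0}$ is an eigenvector of $C_{M_0}$ with eigenvalue $\omega(a^2+(1-a^2)/N)$. Hence
$$w_{M_0}(0)=\frac{\omega a}{\omega\big(a^2+(1-a^2)/N\big)+\lambda}\longrightarrow\frac1{2a}>1\qquad(N\to\infty).$$

Fix $N$ large and then $\varepsilon>0$ small, so that $M=(1-\varepsilon)M_0+\varepsilon\omega\delta_0$ satisfies $w_M(0)>1$. In the expansion $\lambda w_M=\mu_{(1-w_M)M}$, the coefficient of $k_0$ is then negative. At $y=-t\sum_i\mathbf e_i$,
$$\frac{k(y,x_i)}{k(y,0)}=e^{-R-2t\sqrt R}\longrightarrow0\qquad(t\to\infty),$$
so $w_M(y)<0$ for large $t$. Lemma 8 gives $\sup_d\mathcal A_d\ge1-\omega$. Let $\omega\downarrow4\lambda$.

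**(ii)** Fix $\omega\in(0,1)$, and let $M$ spread mass $\omega$ uniformly over the set (11). By (10), $w_M$ is negative somewhere for all small $\lambda$. Lemma 8 yields
$$\liminf_{\lambda\to0}\ \sup_d\mathcal A_d(k,g_\lambda)\ge1-\omega.$$
Letting $\omega\downarrow0$ finishes the proof. ∎
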